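# A Speed Limit for Spectral Heavy-Tail Onset under Adam

Claude

*Autonomous unpublished manuscript*

### Low-Rank Gradients, Random Comparisons, Hadamard Programs, and Three Hitting Laws

## Abstract

We determine how fast Adam can turn a Gaussian weight matrix into one whose top $k$ eigenvalues follow a power law, when every gradient has rank one. If the learning rate gives a first spike-bulk gap $\Delta_1\sim k^\kappa$, the least possible hitting time is

$$
\tau^\star=\begin{cases}\Theta\big(\sqrt{k/\Delta_1}\big),&0<\kappa<1,\\ \Theta(\log k),&1<\kappa<2,\\ \Theta(1),&\kappa\ge2.\end{cases}
$$

The lower bounds use no distributional or drift assumption. They follow from a dimension-free singular-value bound for every Adam run with bounded-rank gradients. The matching constructions can be run in a tanh teacher-student network by choosing one input per step. With a scalar denominator, $\Omega(k)$ steps are necessary, so the coordinatewise denominator can speed up onset exponentially. At $\kappa=1$ our bounds do not match: the time lies between $(\log k)^{2-o(1)}$ and $\exp(O(\sqrt{\log k}))$.

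## 1. The speed-limit target

We ask how much of a spectral hitting law can be proved without a model for the gradients. The object is the Adam recurrence [13], started from $m_0=v_0=0$, with all operations entrywise:

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)G_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\\
U_t&=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon_{\rm A}},& W_t&=W_{t-1}-\eta U_t .
\end{aligned}\tag{1}
$$

We fix $0\le\beta_1<\sqrt{\beta_2}<1$. The stabilizer $\epsilon_{\rm A}>0$ is arbitrary, and no constant depends on it.

Liu [1] obtains the hitting law $\Theta(\Delta_1^{-\gamma}d^\rho\log(\Psi_0/\varepsilon))$ in a Gaussian state-evolution model. The lower half assumes a "no-teleportation" inequality. The denominator is treated under a balance condition that makes it act as a scalar. That paper also notes that no upper bound holds for arbitrary gradients, since they may vanish. This leaves open whether a lower bound holds for arbitrary gradients, and how strong it can be.

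We answer this question for rank-one gradients, apart from one critical exponent. The argument has four parts:

1. an exact representation of Adam's denominator by random comparisons between gradients;
2. a singular-value bound derived from that representation;
3. rank-one gradient sequences that make Adam write a Hadamard matrix;
4. a realization of these sequences in the teacher-student network of [1].

**What "fastest" means.** We minimize the hitting time over all gradient sequences of rank at most $r$. A dense layer without weight sharing, trained at batch size $r$, has such gradients for any data and any per-sample loss.

**Earlier work.** Heavy-tailed weight spectra were documented by Martin and Mahoney [4], and observed in shallow networks under Adam by Wang et al. [5]. Kothapalli et al. [3] analyzed the first Adam spike and asked how its gap controls the number of steps to a heavy tail. Liu [2] fitted an empirical law, proved a conditional version, and showed that gradients proportional to one rank-one matrix keep the updates rank one. Gurung and Campbell [6, Appendix A] note that Adam escapes the rank bound $rt$ of momentum SGD. Their substitute bound involves the rank of the reciprocal denominator, which can be full. We know of no earlier unconditional two-sided bounds for the fastest onset time.

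Several tools are borrowed. Theorem 3.1 is a variant of the exponential-race, or Gumbel-max, identity. Appendix C adapts multilevel partition trees [7] and uses the polynomial approximation of AND [8]. Splitting a parity into blocks is the classical depth-three circuit construction. Adversarial gradient sequences for Adam go back to [9], and steering a learner through its inputs is the viewpoint of machine teaching [10].

## 2. Spectral observable and fastest hitting time

Let $W_0\in\mathbb R^{h\times d}$ have independent $N(0,1)$ entries. All limits are taken with

$$k\to\infty,\qquad k=o(h),\qquad h\le d .$$

We use the observable of [1]. For a matrix $W$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$
p_i=\frac{\sigma_i^2}{\sum_{j\le k}\sigma_j^2},\qquad q_i=\frac{i^{-\alpha}}{\sum_{j\le k}j^{-\alpha}},\qquad
\Psi(W)=D_{\rm KL}(p\|q)+\nu(p_1-\theta)_+^2,
$$

where $\nu\ge0$ is fixed and $\theta\ge q_1$. The hitting time is $\tau_\varepsilon=\inf\{t:\Psi(W_t)\le\varepsilon\}$.

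We fix $\alpha\in(0,1)$. This corresponds to a spectral density with tail exponent $1+1/\alpha>2$, the range reported for well-trained layers [4]. We will use $q_i\ge(1-\alpha)/k$.

The learning rate enters through

$$\Delta=\eta^2h=k^\kappa,\qquad \kappa>0\text{ fixed}.$$

Since $|U_1|\le1$ entrywise, the first gap $\Delta_1=\sigma_1(W_1)^2/d-(1+\sqrt{h/d})^2$ is at most $(1+o(1))\Delta$. All our constructions attain this value. Define

$$\tau_r^\star=\min\{\tau_\varepsilon:\ \operatorname{rank}G_t\le r\text{ for all }t\}.$$

The minimizing sequence may depend on $W_0$.

**Lemma 2.1 (Onset requires many large displacements).** Let $\Psi_{\rm flat}=-\alpha-\log(1-\alpha)$. Then $\Psi(W_0)\to\Psi_{\rm flat}$ in probability. For each $0<\varepsilon<\Psi_{\rm flat}$ there is $\xi>0$ such that, with probability tending to one, every matrix $Z$ satisfies

$$\Psi(W_0+Z)\le\varepsilon\quad\Longrightarrow\quad\sigma_{\lceil\xi k\rceil}(Z)>\xi\sqrt d .$$

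For $\varepsilon>\Psi_{\rm flat}$ the hitting time is zero with high probability, so we only consider $\varepsilon<\Psi_{\rm flat}$.

## 3. The denominator as a random comparison

### 3.1 Rescaled recurrence

Put $\varrho=\beta_1/\sqrt{\beta_2}$ and $F_t=\beta_2^{-t/2}G_t$. Rescaling does not change rank, so we also call $F_t$ a gradient. With $M_0=V_0=0$, equation (1) becomes

$$
M_t=\varrho M_{t-1}+F_t,\qquad V_t=V_{t-1}+F_t^2,\qquad U_t=c_t\,\frac{M_t}{\sqrt{V_t}+\epsilon_t},\tag{2}
$$

where

$$
c_t=\frac{1-\beta_1}{1-\beta_1^t}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}},\qquad
\epsilon_t=\epsilon_{\rm A}\beta_2^{-t/2}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}}.
$$

Writing the ratios as geometric sums gives

$$
1-\beta_1\le c_t\le(1-\beta_2)^{-1/2},\qquad c_{t+1}\ge\tfrac t{t+1}c_t,\qquad |c_t-c_\infty|\le Ce^{-ct}.\tag{3}
$$

In particular, $|U_t|\le K:=(1-\varrho)^{-1}(1-\beta_2)^{-1/2}$ entrywise. We write $X_T=\sum_{t\le T}U_t$, so that $W_T=W_0-\eta X_T$.

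### 3.2 Exact comparison identity

**Theorem 3.1 (Random comparison identity).** For $s\le t$ there are positive random variables $\zeta_0$ and $(\zeta_u)_{1\le u\le t,\,u\ne s}$, each without atoms, such that for all real $f_1,\dots,f_t$,

$$
\frac{|f_s|}{\sqrt{\sum_{u\le t}f_u^2}+\epsilon_t}
=\mathbb P\big(|f_s|>\zeta_0\ \text{ and }\ |f_s|>\zeta_u|f_u|\text{ for all }u\ne s\big).
$$

The same random variables serve every entry of the matrix. An Adam update is therefore a bounded signed mixture of 0/1 matrices, each recording where one past gradient beats all the others.

### 3.3 Singular values for arbitrary gradients

**Theorem 3.2 (Singular-value speed limit).** The following hold for all $h,d,j,T\ge1$.

(a) For arbitrary gradients,

$$\sigma_j(X_T)\le KT\sqrt{hd/j}.$$

(b) If every gradient has rank at most $r$ and $0<\delta<1/(2r-1)$, then

$$\sigma_j(X_T)\le C^T\sqrt{hd}\;j^{-(1+\delta)/2}.$$

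(c) If every gradient has rank at most $r$ and $T\ge2$, then

$$\max_{t\le T}\sigma_j(X_t)\le C\sqrt{hd}\left(\frac{\exp(C\sqrt T\log^{3/2}T)}{j}+\frac1{T\sqrt j}\right).$$

The constants depend only on $r,\beta_1,\beta_2$ and, in (b), on $\delta$.

Part (a) is the elementary energy bound. Parts (b) and (c) improve on it even though $X_T$ can have full rank after a bounded number of steps.

## 4. Writing matrices with rank-one gradients

A *rectangle* is a product of a row set and a column set. Adam is *at rest* at a time $t_0\ge1$ if $M_{t_0}=0$.

We say that $Z$ can be *written in $T$ steps with error $\omega$* if, from every state at rest, there are at most $T$ further gradients whose updates sum to $Z$ within $\omega$ in each entry. These gradients must have the form $uy^\top$ with $u\ge0$. We say that $Z$ is *written cleanly* if this is possible for every $\omega>0$, with Adam ending at rest. Cleanly written matrices can be added, and their step counts add.

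### 4.1 Record programs

A *round* consists of a rectangle, an amplitude in $[-(1-\beta_1),1-\beta_1]$, and a positive level function $\phi(i)+\phi'(j)$ on the rectangle. A *program* is a finite sequence of rounds whose levels are distinct at each entry. A round is a *record* at an entry of its rectangle if its level there exceeds the level of every earlier round covering that entry.

**Lemma 4.1 (Record programs).** For a program with amplitudes $a_1,\dots,a_J$, the matrix

$$Z_{ij}=\sum_{s\le J}a_s\mathbf 1\{\text{round }s\text{ is a record at }(i,j)\}$$

can be written cleanly in $4J$ steps.

A round with amplitude zero acts as a mask. It causes no net movement, but it blocks later rounds of lower level.

### 4.2 Parity through the second moment

The accumulator $V_t$ can also count how many rectangles cover an entry.

**Lemma 4.2 (Parity writing).** There are constants $C_0\ge2$ and $C$, depending only on $\beta_1,\beta_2$, with the following property. Let $R_1,\dots,R_m$ be rectangles inside a rectangle $R$. Suppose $N=\sum_s\mathbf 1_{R_s}$ is at most an integer $\ell\ge1$ at every entry. If $|a|\le C_0^{-\ell}$, then $a(-1)^N\mathbf 1_R$ can be written with error $\omega\in(0,1]$ in $C(m+\ell+\log(2/\omega))$ steps.

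### 4.3 Two matrices with the target spectrum

For each $i\le k$, assign type $i$ to $\lfloor hq_i\rfloor$ of the rows. Given a $k\times n$ matrix $A$, assign each of its $n$ column types to $\lfloor d/n\rfloor$ of the columns. Let $A^\sharp\in\mathbb R^{h\times d}$ copy the entries of $A$ according to type, and vanish on untyped rows and columns.

Let $I$ be the $k\times k$ identity. Let $n$ be the power of two in $[k,2k)$, and let $H$ consist of $k$ rows of the $n\times n$ Walsh–Hadamard matrix. Both $I$ and $H$ have orthogonal rows. Since $hq_k\to\infty$ and $d/k\to\infty$, we have uniformly in $i\le k$

$$
\sigma_i(I^\sharp)^2=(1+o(1))\,hdq_i/k,\qquad \sigma_i(H^\sharp)^2=(1+o(1))\,hdq_i.\tag{4}
$$

**Proposition 4.3 (Writing times).** Let $a>0$, and let $\ell\ge1$ be an integer.

(a) The matrix $aI^\sharp$ can be written cleanly in $12\lceil a/(1-\beta_1)\rceil$ steps.

(b) The matrix $aH^\sharp$ can be written cleanly in $C2^\ell(\ell n^{1/\ell}+a)$ steps.

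(c) If $a\le C_0^{-\ell}$, then $aH^\sharp$ can be written with error $\omega\in(0,1]$ in $C(\ell n^{1/\ell}+\log(2/\omega))$ steps.

## 5. Main result: the fastest hitting law

**Theorem 5.1 (Fastest heavy-tail onset under Adam).** Fix $r\ge1$, $\kappa>0$, $\alpha\in(0,1)$ and $0<\varepsilon<\Psi_{\rm flat}$. With probability tending to one,

$$
\boxed{\;\tau_r^\star=\begin{cases}\Theta\big(\sqrt{k/\Delta}\big),&0<\kappa<1,\\[2pt] \Theta(\log k),&1<\kappa<\dfrac{2r}{2r-1},\\[6pt] \Theta(1),&\kappa\ge2.\end{cases}\;}
$$

At $\kappa=1$, with probability tending to one,

$$c\,\frac{\log^2k}{(\log\log k)^3}\le\tau_r^\star\le\exp\big(C\sqrt{\log k}\big).$$

Each upper bound is attained by rank-one gradients with $\Delta_1=(1+o(1))\Delta$. For $1<\kappa<2$, the constant in the $O(\log k)$ upper bound does not depend on $\varepsilon$. For $\kappa>2$, it suffices to take $14+4\lceil1/(1-\beta_1)\rceil$ steps.

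For $r=1$, this determines the order of the fastest hitting time at every $\kappa\ne1$.

## 6. Realization in the teacher-student network

Consider the student and teacher of [1],

$$
f_W(x)=h^{-1/2}\mathsf a^\top\sigma(Wx/\sqrt d),\qquad y(x)=\psi(\beta^\top x/\sqrt d),
$$

with deterministic $\mathsf a\in\{\pm1\}^h$ and $\beta\in\mathbb R^d$. Train on the square loss with $r$ chosen inputs per step, labeled by the teacher.

**Theorem 6.1 (Chosen inputs attain the speed limit).** Assume that:

1. $\sigma$ is differentiable and the range of $\sigma'$ contains an interval $(0,c)$, as for tanh or softplus;
2. $\psi$ is not constant, and $\beta$ has at least two nonzero coordinates;
3. $h\Delta=o(d)$.

Then the least hitting time over input sequences satisfies all the bounds of Theorem 5.1.

## 7. Separation from homogenized denominators

**Proposition 7.1 (Linear time without the coordinatewise denominator).** Let the gradients have rank at most $r$. Consider a method in which either every update has rank at most $r$, or every update has its columns in the span of the columns of the gradients seen so far. For $\varepsilon<\Psi_{\rm flat}$ and any learning rates, $\tau_\varepsilon\ge\xi k/r$ with probability tending to one.

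Indeed, $\operatorname{rank}(W_T-W_0)\le rT$, and Lemma 2.1 applies. The proposition covers momentum SGD, Muon, and Adam with a scalar denominator.

It also applies to the decomposition in [1] of the update into a momentum sign and a positive diagonal factor. If $\beta_1=0$ and $r=1$, the momentum sign has rank at most one. Replacing the diagonal factor by a scalar then forces $\Omega(k)$ steps, whereas the true update needs only $O(\log k)$ for every $\kappa>1$.

## 8. Discussion and claim boundary

Theorem 5.1 shows how far the lower half of the law in [1] extends once its hypotheses are replaced by a rank condition. For $\kappa<1$, a power law survives. If $k=d^b$, its sharp exponents are $(\gamma,\rho)=(1/2,b/2)$. For $\kappa\ge1$, no lower bound polynomial in $k$ is possible. For $\kappa>2$, the potential falls to $o(1)$ in a fixed number of steps, which is 54 at $\beta_1=0.9$. Thus no-teleportation does not follow from Adam's recurrence, even with rank-one gradients.

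These results do not contradict the conditional theorem of [1]. Its population gradients generally have full rank, so only Theorem 3.2(a) applies to them. Our constructions use chosen inputs with a very large dynamic range, and they do not describe typical training.

Two cases remain open. For $r\ge2$, we have not determined the order when $2r/(2r-1)\le\kappa<2$. At $\kappa=1$, our upper bound is the size of the classical depth-three formula for inner product. A recent preprint [12] places inner product outside the communication polynomial hierarchy, but a matching bound here would have to cover every matrix with many large singular values.

## Appendix A. Proof of the displacement lemma

Put $E=1+\sqrt{h/d}$. With probability at least $1-2e^{-u^2/2}$, all singular values of $W_0$ lie in $[\sqrt d-\sqrt h-u,\sqrt d+\sqrt h+u]$ [11].

We claim that $\sigma_1(W_0)/\sqrt d$ and $\sigma_{2k}(W_0)/\sqrt d$ both equal $E+o_{\mathbb P}(1)$. It suffices to check subsequences on which $h/d$ converges. If the limit is zero, the preceding bound proves the claim. Otherwise, combine that bound with the Marchenko–Pastur law and $k=o(h)$.

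It follows that $kp_i\to1$ uniformly at initialization. Also

$$kq_i=(1+o(1))(1-\alpha)(i/k)^{-\alpha}.\tag{5}$$

The spike penalty tends to zero, so

$$\Psi(W_0)\to-\int_0^1\log\big((1-\alpha)x^{-\alpha}\big)\,dx=\Psi_{\rm flat}.$$

Now fix $\xi\in(0,1/4)$, and work on the event that both singular values above are within $\xi\sqrt d$ of $E\sqrt d$. Put $j=\lceil\xi k\rceil$. Suppose that $\Psi(W_0+Z)\le\varepsilon$ and $\sigma_j(Z)\le\xi\sqrt d$. For $j\le i\le k$, Weyl's inequalities give

$$
\sigma_{2k}(W_0)-\sigma_j(Z)\le\sigma_i(W_0+Z)\le\sigma_1(W_0)+\sigma_j(Z).
$$

These singular values therefore lie within $2\xi\sqrt d$ of $E\sqrt d$.

Write $o_\xi(1)$ for a quantity that vanishes, uniformly in $Z$, when first $k\to\infty$ and then $\xi\to0$. Let $\mu=\sum_{i<j}p_i$ and $\bar\mu=\sum_{i<j}q_i$, so $\bar\mu\to\xi^{1-\alpha}$. Grouping the indices into $i<j$ and $i\ge j$ gives

$$\varepsilon\ge\mu\log(1/\bar\mu)-\log2.$$

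Hence $\mu=o_\xi(1)$, and $kp_i=1+o_\xi(1)$ uniformly for $j\le i\le k$.

By the log-sum inequality, the terms $i<j$ contribute at least $\mu\log\mu$ to the divergence. By (5) and the integrability of $\log x$, the other terms contribute $\Psi_{\rm flat}+o_\xi(1)$. Thus $\varepsilon\ge\Psi_{\rm flat}-o_\xi(1)$, which is false for small $\xi$. ∎

## Appendix B. Proof of the comparison identity

The Laplace transform of the Lévy distribution is

$$
e^{-z\sqrt\lambda}=\int_0^\infty e^{-\lambda y}\,\frac{z}{2\sqrt\pi}\,y^{-3/2}e^{-z^2/(4y)}\,dy\qquad(z>0).
$$

Consider the density $\frac z{2\sqrt\pi}y^{-3/2}e^{-y-z^2/(4y)}$ for a pair $(Z,Y)$ on $(0,\infty)^2$. Integrating first in $y$ gives, for $a,b\ge0$,

$$
\mathbb E\,e^{-aZ-bY}=\int_0^\infty e^{-az-z\sqrt{1+b}}\,dz=\frac1{\sqrt{1+b}+a}.\tag{6}
$$

The case $a=b=0$ confirms that the density has mass one.

Take standard exponentials $E_0,E_1,\dots,E_t$, independent of each other and of $(Z,Y)$. Set

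$$\zeta_0=\epsilon_tZ/E_0,\qquad\zeta_u=\sqrt{Y/E_u}.$$

If $f_s=0$, both sides of the identity vanish. Otherwise, the conditional probability of the event given $(Z,Y)$ is $e^{-aZ-bY}$, where $a=\epsilon_t/|f_s|$ and $b=\sum_{u\ne s}f_u^2/f_s^2$. Apply (6). ∎

## Appendix C. Proof of the singular-value speed limit

Part (a) follows from $j\sigma_j(X_T)^2\le\|X_T\|_F^2\le K^2T^2hd$. For the other parts, put $D=2r-1$ and use the Ky Fan norm $\|A\|_{(j)}=\sum_{i\le j}\sigma_i(A)$.

### C.1 Reduction to threshold matrices

A *threshold matrix* is a matrix $\mathbf 1\{Y>0\}$, where $Y$ has rank at most $D+1$ and no zero entry. Let $\mathcal A_m$ be the class of entrywise products of at most $m$ threshold matrices, of any size. This class is closed under taking submatrices.

By (2) and Theorem 3.1,

$$U_t=c_t\sum_{s\le t}\varrho^{t-s}\,\mathbb E\big[A^+_{t,s}-A^-_{t,s}\big],$$

where

$$
A^\pm_{t,s}=\mathbf 1\{\pm F_s-\zeta_0>0\}\prod_{u\ne s}\mathbf 1\{\pm F_s-\zeta_uF_u>0\}\,\mathbf 1\{\pm F_s+\zeta_uF_u>0\}.
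$$

Every matrix inside an indicator has rank at most $2r$. Almost surely, the first has no zero entry, and the others can vanish only where $F_s=0$. At those entries the first indicator is already zero. We may therefore perturb the low-rank factors to remove all zeros without changing the product. Thus $A^\pm_{t,s}\in\mathcal A_{2t}$ almost surely.

Convexity of the norm gives, for $t\le T$,

$$
j\,\sigma_j(X_t)\le\|X_t\|_{(j)}\le2KT\max\{\|A\|_{(j)}:A\in\mathcal A_{2T}\cap\mathbb R^{h\times d}\}.\tag{7}
$$

### C.2 Partitioning the rows

We use the following consequence of Matoušek's partition theorem [7]. For $2\le s<n$, any $n$ points in $\mathbb R^D$ can be partitioned into classes with sizes in $[s,2s)$ so that, for each hyperplane, only $O_D((n/s)^{1-1/D})$ classes have points strictly on both sides. For $D=1$, consecutive blocks suffice.

**Lemma C.1.** For every integer $b\ge2$, the rows of a threshold matrix can be split into at most $2b$ classes with the following property. For each column, the classes on which it is not constant contain at most a fraction $C_Db^{-1/D}$ of the rows.

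*Proof.* Write $Y_{ij}=\langle y_i,z_j\rangle$ in $\mathbb R^{D+1}$. After a small perturbation, the last coordinates of the $y_i$ are nonzero and the points $y_i/y_{i,D+1}$ are distinct. Split the rows into two groups by the sign of that coordinate. Within a group, each column is constant or indicates a halfspace of $\mathbb R^D$.

If a group has $n\le b$ rows, use singletons. Otherwise apply the partition theorem with $s=\lceil n/b\rceil$. There are at most $b$ classes, each of size at most $4n/b$, and a column is nonconstant on $O_D(b^{1-1/D})$ of them. ∎

Below we take $C_D\ge1$ and write

$$
e(A,i)=\min_{\operatorname{rank}L\le i}\frac{\|A-L\|_F^2}{\text{number of entries of }A}.
$$

### C.3 Part (b)

Since $\delta<1/D$, we can fix $b$ so large that $\chi=C_Db^{-1/D}$ satisfies $2\chi\le(4b)^{-\delta}$. Put

$$E_{m,l}=\sup_{A\in\mathcal A_m}e\big(A,(4b)^l\big).$$

Then $E_{0,l}=0$ and $E_{m,0}\le1$.

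Given $A\in\mathcal A_m$, apply Lemma C.1 to its last factor. For each row class, sort the columns according to whether that factor is identically one, nonconstant, or identically zero on the class. The three resulting blocks of $A$ are respectively in $\mathcal A_{m-1}$, in $\mathcal A_m$, and zero. Blocks of the second kind contain at most a fraction $\chi$ of all entries.

There are at most $4b$ nonzero blocks. Approximating each at rank $(4b)^{l-1}$ gives

$$E_{m,l}\le E_{m-1,l-1}+\chi E_{m,l-1}.$$

By induction, $E_{m,l}\le\chi^{-m}(2\chi)^l$. Hence $e(A,i)\le4b\,\chi^{-m}i^{-\delta}$ for all $i\ge1$.

For $A$ of size $h\times d$, we have $i\,\sigma_{2i}(A)^2\le hd\,e(A,i)$ and $\sigma_1(A)\le\sqrt{hd}$. Therefore

$$\sigma_i(A)\le C\chi^{-m/2}\sqrt{hd}\;i^{-(1+\delta)/2}.$$

Since $\delta<1$, summation gives $\|A\|_{(j)}\le C\chi^{-m/2}\sqrt{hd}\,j^{(1-\delta)/2}$. Substitute this into (7). ∎

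### C.4 Part (c)

Let $A$ be a product of $m\le2T$ threshold matrices $B_1,\dots,B_m$. Apply Lemma C.1 to each, with $b=\lceil(C_DT^5)^D\rceil$. Replace each row by a representative of its class. This gives 0/1 matrices $B_s'$ of rank at most $2b$, each differing from $B_s$ on at most a fraction $T^{-5}$ of the entries. Their product differs from $A$ on at most a fraction $2T^{-4}$.

By [8], for $\omega\le1/3$ there is a multilinear polynomial of degree $O(\sqrt{m\log(1/\omega)})$ within $\omega$ of AND on $\{0,1\}^m$. Take $\omega=T^{-2}$, and apply this polynomial entrywise to $B_1',\dots,B_m'$. Rank is submultiplicative under entrywise products, so the result has rank at most

$$\big(2b(2T+1)\big)^{O(\sqrt{T\log T})}\le Q:=\big\lceil\exp(C\sqrt T\log^{3/2}T)\big\rceil.$$

The two approximation errors give $\sqrt{e(A,Q)}\le3T^{-2}$. Apply Cauchy–Schwarz separately to the first $Q$ singular values and to the rest:

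$$\|A\|_{(j)}\le\sqrt{hd}\,\big(\sqrt Q+3\sqrt j\,T^{-2}\big).$$

Substitute this into (7). ∎

## Appendix D. Proof of the record lemma

We first construct a scalar pulse that starts at a time $t\ge2$. For reals $f_0,\dots,f_3$, write $\mu_i=\sum_{l\le i}\varrho^{i-l}f_l$. For $y\ge0$, take

$$(f_0,f_1,f_2)=(1,-y,-y^2),\qquad f_3=-\varrho\mu_2.$$

Then $\mu_3=0$. The quantity

$$S(y)=\sum_{i=0}^3\frac{c_{t+i}\,\mu_i}{\sqrt{f_0^2+\dots+f_i^2}}$$

is continuous in $y$. By (3), $S(0)\ge c_t\ge1-\beta_1$, while

$$
\lim_{y\to\infty}S(y)=c_t-c_{t+1}-c_{t+2}\le c_t\Big(1-\frac t{t+1}-\frac t{t+2}\Big)<0.
$$

So $S$ takes every value in $[0,1-\beta_1]$. Negating the pulse gives the negative values. In every case $|f_0|=1$.

Now take a round with rectangle $R$, level $\phi(i)+\phi'(j)$ and amplitude $a$. Choose a pulse of value $a$ for the round's starting time, and feed the four gradients

$$f_l\,\mathbf 1_R(i,j)\,e^{\Lambda\phi(i)}e^{\Lambda\phi'(j)},\qquad l=0,1,2,3.$$

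They have the required rank-one form. Since $\mu_3=0$, Adam is at rest after each round.

Use the same $\Lambda$ for all rounds, fix an entry, and let $\Lambda\to\infty$. Each round falls into one of three cases.

- If it does not cover the entry, $M$ stays zero there and the entry does not move.
- If it is a record, its scale dominates both the earlier value of $\sqrt V$ and the stabilizer. Its four updates sum to $a+o(1)$.
- If it covers the entry but is not a record, an earlier round has strictly higher level. Then $M=o(\sqrt V)$, and its updates tend to zero.

There are finitely many entries, so a large finite $\Lambda$ gives any prescribed error. ∎

## Appendix E. Proof of the parity lemma

### E.1 Two episodes with opposite signs

Let $b_0,\dots,b_\ell\in[-1/2,1/2]$ and $b_{-1}=0$. Put $z_j=(1-b_j^2-\varrho^2b_{j-1}^2)^{1/2}$. An *episode* with sign $\varsigma\in\{\pm1\}$ and scale $\Lambda$ feeds $\Lambda$ times the following gradients:

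1. first $\varsigma\mathbf 1_R,\ \varsigma\mathbf 1_{R_1},\dots,\varsigma\mathbf 1_{R_m}$;
2. then, for $j=0,\dots,\ell$, the triple $\varsigma z_j\mathbf 1_R,\ \ b_j\mathbf 1_R,\ \ -\varrho b_j\mathbf 1_R$.

Entries outside $R$ start at rest and never move. On $R$, the first gradient makes $V\ge\Lambda^2$. As $\Lambda\to\infty$, the earlier state and the stabilizer therefore become negligible.

The episode's contribution to $V$ does not depend on $\varsigma$. By the choice of $z_j$, at the middle step of triple $j$ it equals $\Lambda^2(N+j+2)$ on $R$.

The episode's contribution to $M$ has the form $\Lambda(\varsigma M'+M'')$. Here $M''=b_j\mathbf 1_R$ at the middle step of triple $j$, and $M''=0$ at all other steps.

Consequently, if step $i$ of the episode occurs at time $t$, its update converges to $c_t(\varsigma J_i+Y_i)$. The matrices $J_i,Y_i$ depend neither on $\varsigma$ nor on the starting time, and

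$$
|\varsigma J_i+Y_i|\le\frac1{1-\varrho},\qquad \sum_iY_i=\mathbf 1_R\sum_{j=0}^\ell\frac{b_j}{\sqrt{N+j+2}}.
$$

Begin with $O(\log(2/\omega))$ zero gradients, which leave Adam at rest. By (3), this ensures that $\sum_t|c_t-c_\infty|\le(1-\varrho)\omega/2$ over all later times. Run an episode with $\varsigma=1$ and then one with $\varsigma=-1$, choosing the two scales large in turn. The terms $J_i$ cancel up to the bias-correction error. We have written

$$
2c_\infty\,\mathbf 1_R\sum_{j=0}^\ell\frac{b_j}{\sqrt{N+j+2}}\tag{8}
$$

with error $\omega$, in $O(m+\ell+\log(2/\omega))$ steps.

### E.2 Interpolating parity

Let $\Gamma_{ij}=(i+j+2)^{-1/2}$ for $0\le i,j\le\ell$. Then

$$\Gamma_{ij}=\int_0^1\frac{u^{i+j+1}}{\sqrt{\pi\log(1/u)}}\,du .$$

For $y\in\mathbb R^{\ell+1}$, put $P(u)=\sum_jy_ju^{j+1}$. Since $\log(1/u)\le u^{-2}$,

$$y^\top\Gamma y\ge\pi^{-1/2}\|P\|^2_{L^2[0,1]}.$$

The orthonormal Legendre polynomial of degree $s$ on $[0,1]$ is

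$$\sqrt{2s+1}\sum_{i\le s}(-1)^{s+i}\binom si\binom{s+i}iu^i.$$

Its coefficients have absolute sum at most $\sqrt{2s+1}\,8^s$. Expanding $P$ in this basis gives

$$\|y\|_2\le\|P\|_{L^2[0,1]}\sum_{s\le\ell+1}\sqrt{2s+1}\,8^s.$$

Hence $\|\Gamma^{-1}\|_{\rm op}\le C^\ell$ for an absolute constant $C$. Set

$$b=\frac a{2c_\infty}\,\Gamma^{-1}\big((-1)^i\big)_{i=0}^\ell .$$

If $C_0$ is large enough and $|a|\le C_0^{-\ell}$, then $\|b\|_\infty\le1/2$. Since $N$ takes values in $\{0,\dots,\ell\}$, expression (8) equals $a(-1)^N\mathbf 1_R$. ∎

## Appendix F. Proof of the writing times

Let $R$ be the rectangle of typed rows and columns.

**Part (a).** Let $x,y\in\{1,\dots,k\}$ be the row and column types. Use three rounds on $R$, with levels

$$4k+4(x-y)+1,\qquad4k+4(y-x)+2,\qquad4k+3 .$$

The levels are positive and distinct. The third round is a record exactly when $x=y$. With amplitudes $(0,0,a')$, Lemma 4.1 writes $a'I^\sharp$ cleanly in 12 steps for $0<a'\le1-\beta_1$. Repeat this $\lceil a/(1-\beta_1)\rceil$ times.

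**Blocks of bits.** Identify the types in $H$ with bit strings of length $\log_2n$, so that $H_{xy}=(-1)^{\langle x,y\rangle}$. Split the bits into $\ell$ blocks, each of length at most $\lceil(\log_2n)/\ell\rceil$. Let $\pi_g\in\{0,1\}$ be the parity of $\langle x_g,y_g\rangle$ in block $g$. On $R$,

$$H^\sharp=(-1)^{\pi_1+\dots+\pi_\ell}.$$

Each of the sets $\{\pi_g=0\}$ and $\{\pi_g=1\}$ is a disjoint union of at most $2n^{1/\ell}$ rectangles, one for each value of $x_g$.

**Part (b).** Fix $z\in\{0,1\}^\ell$. The set $\{\pi=z\}$ is the complement in $R$ of a union of at most $2\ell n^{1/\ell}$ rectangles. Put $J=\lceil a/(1-\beta_1)\rceil$.

Give each of these rectangles a round of amplitude zero, using distinct constant levels above $J$. Follow these by $J$ rounds on $R$, with levels $1,\dots,J$ and amplitude $(-1)^{|z|}a/J$. This program writes $(-1)^{|z|}a\mathbf 1\{\pi=z\}$ cleanly. Run one such program for each of the $2^\ell$ values of $z$.

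**Part (c).** Apply Lemma 4.2 to $N=\pi_1+\dots+\pi_\ell$. This is at most $\ell$, and it is a sum of at most $2\ell n^{1/\ell}$ rectangle indicators. ∎

## Appendix G. Proof of the main theorem

### G.1 Lower bounds

Put $j=\lceil\xi k\rceil$. By Lemma 2.1, a hit at time $T$ requires $T\ge1$ and

$$\sigma_j(X_T)>\xi\sqrt d/\eta=\xi\sqrt{hd/\Delta}.\tag{9}$$

Theorem 3.2(a) now gives $T\ge c\sqrt{k/\Delta}$.

If $1<\kappa<2r/(2r-1)$, choose $\delta$ with $\kappa-1<\delta<1/(2r-1)$. Theorem 3.2(b) and (9) give $C^T\ge c\,k^{(1+\delta-\kappa)/2}$, so $T\ge c\log k$.

If $\kappa=1$, take $T=\lfloor c\log^2k/(\log\log k)^3\rfloor$. For small $c$, the exponential in Theorem 3.2(c) is at most $k^{1/4}$. Then $\max_{t\le T}\sigma_j(X_t)=o(\sqrt{hd/k})$, and (9) rules out a hit by time $T$.

### G.2 Upper bounds

Work on the event $\|W_0\|_{\rm op}\le3\sqrt d$.

**Creating and removing the spike.** Feed $F_1=\Lambda\mathbf 1\mathbf 1^\top$ and $F_2=-\varrho F_1$. Then $U_1=u\mathbf 1\mathbf 1^\top$ with $u=\Lambda/(\Lambda+\epsilon_1)$. Also $U_2=0$, and Adam is at rest. Choose $\Lambda$ so that $u\to1$. Then $\sigma_1(W_1)/\sqrt d=u\sqrt\Delta+O(1)$, so $\Delta_1=(1+o(1))\Delta$.

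Next write $-u\mathbf 1\mathbf 1^\top$ cleanly, with error $\omega=\Delta^{-1/2}$. This takes $\lceil1/(1-\beta_1)\rceil$ rounds on the full rectangle, with increasing constant levels.

**Writing the tail.** For a parameter $L$, write one of the following matrices with error $\omega$:

$$
Z=aH^\sharp\ \text{ with }a=L\sqrt{k/\Delta},\qquad\text{or}\qquad Z=aI^\sharp\ \text{ with }a=Lk/\sqrt\Delta .
$$

In both cases, (4) gives $\sigma_i(\eta Z)=(1+o(1))L\sqrt{dkq_i}$. Each of the two writing errors changes the weights by at most $\eta\omega\sqrt{hd}=\sqrt d$ in operator norm. At the final time $T$ we therefore have $\|W_T+\eta Z\|_{\rm op}\le5\sqrt d$.

Since $kq_i\ge1-\alpha$, Weyl's inequality gives, for large $L$,

$$\max_{i\le k}|p_i/q_i-1|\le C/L+o(1).$$

Also, $\Psi\le\log\max_i(p_i/q_i)+\nu(p_1-q_1)^2$. Thus $\Psi(W_T)\le\varepsilon$ for a large constant $L$ and all large $k$. If $L\to\infty$, then $\Psi(W_T)\to0$.

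**Counting steps.** We apply Proposition 4.3.

- For $\kappa<1$, use (b) with constant $L$ and $\ell=\lceil2/(1-\kappa)\rceil$. Both $n^{1/\ell}$ and $a$ are $O(\sqrt{k/\Delta})$.
- For $\kappa=1$, use (b) with constant $L$ and $\ell=\lceil\sqrt{\log_2n}\rceil$. The time is $\exp(O(\sqrt{\log k}))$.
- For $1<\kappa<2$, use (c) with $L=k^{(\kappa-1)/4}$ and $\ell=\lfloor(\kappa-1)\log k/(4\log C_0)\rfloor$. Then $a=k^{-(\kappa-1)/4}\le C_0^{-\ell}$ and $n^{1/\ell}=e^{O(1/(\kappa-1))}$. The time is $O(\log k)$.
- For $\kappa=2$, use (a) with constant $L$, so that $a=L$.
- For $\kappa>2$, use (a) with $a=1-\beta_1$. Then $L\to\infty$, and the total time is $2+4\lceil1/(1-\beta_1)\rceil+12$. ∎

## Appendix H. Proof of the teacher-student realization

For one input $x$, put $z=Wx/\sqrt d$, $s=\beta^\top x/\sqrt d$ and $e=h^{-1/2}\mathsf a^\top\sigma(z)-\psi(s)$. The gradient of $e^2/2$ is

$$G=\frac e{\sqrt{hd}}\,\big(\mathsf a\odot\sigma'(z)\big)x^\top.\tag{10}$$

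A batch gradient has rank at most $r$, which gives the lower bounds. For the upper bounds, one input per step suffices, since it can be repeated within a batch.

**Prescribing the gradient on most columns.** Reserve a set $J$ of $h+2$ columns that contains two nonzero coordinates of $\beta$. Take the construction of Appendix G.2 on the remaining $(1-o(1))d$ columns. Write its gradients, before rescaling, as $u_ty_t^\top$ with $u_t\ge0$.

Since $\epsilon_{\rm A}>0$, the trajectory is continuous in the gradients, so we may assume $u_t>0$. Moving a scalar into $y_t$ then gives $u_t\in(0,c)^h$. Replacing $u_t$ by $\mathsf a\odot u_t$ only changes the signs of rows of the displacement, which preserves its singular values.

Choose $z_t$ with $\sigma'(z_t)=u_t$. Since $\psi$ is not constant, we can choose $s_t$ so that the resulting residual $e_t$ is nonzero. Off $J$, set $x_t=\sqrt{hd}\,y_t/e_t$. By (10), this produces the required gradient off $J$, provided that

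$$
B_{t-1}x_{t,J}=\sqrt d\binom{z_t}{s_t}-\binom{W_{t-1,J^c}}{\beta_{J^c}^\top}x_{t,J^c},
\qquad B_t:=\binom{W_{t,J}}{\beta_J^\top}.\tag{11}
$$

**Keeping (11) solvable.** Almost surely, $B_0$ has rank $h+1$. Its kernel is a uniformly random line in $\beta_J^\perp$. Since $\beta_J$ has two nonzero coordinates, this line is almost surely spanned by a vector $w$ with no zero entry.

At $t=1$, take the minimum-norm solution of (11) plus $\Lambda w$. At later times, take the minimum-norm solution. We claim that, as $\Lambda\to\infty$,

$$
W_{t,J}\to W_{0,J}-\eta\Big(\sum_{l\le t}c_l\varrho^{l-1}\Big)\operatorname{sign}(e_1)\,\mathsf a\operatorname{sign}(w)^\top.\tag{12}
$$

For each $t$, the shift in (12) belongs to a finite deterministic set. The limit, stacked with $\beta_J^\top$, therefore has rank $h+1$ almost surely.

Every entry of $G_{1,J}$ has order $\Lambda$, which proves (12) for $t=1$. Suppose (12) holds up to time $t$. For large $\Lambda$, the system (11) at time $t+1$ is solvable. Its right side does not depend on $\Lambda$, so its minimum-norm solution stays bounded. Hence $G_{2,J},\dots,G_{t+1,J}$ stay bounded. The first gradient then dominates both moments in (2), which gives (12) at time $t+1$.

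Fix $\Lambda$ large. By (12), the reserved columns move by at most $\eta(K+1)$ in each entry. In operator norm this is $O(\eta h)=O(\sqrt{h\Delta})=o(\sqrt d)$. The estimates for $\Delta_1$ and $\Psi(W_T)$ in Appendix G.2 are therefore unchanged. ∎

## Appendix I. Claim ledger

- Proved: the order of the fastest hitting time for rank-one gradients, at every $\kappa\ne1$.
- Proved: singular-value bounds for every Adam run with bounded-rank gradients.
- Proved for $h\Delta=o(d)$: the same hitting laws in the teacher-student network with chosen inputs.
- Bounded but not determined: the case $\kappa=1$, and the range $2r/(2r-1)\le\kappa<2$ for $r\ge2$.
- Not addressed: matching hitting laws for Gaussian inputs or population gradients.
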